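\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{\bf A Rank-based Estimator of Treatment Effects that Dominates Least Squares for Arbitrary Designs and Wrong Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank regression is recommended for constructing counterfactuals on the strength of efficiency bounds that assume a correct model. We determine what remains of these bounds when every candidate model is wrong. The treatment effect is constant, and the treated periods are randomized or exchangeable. We propose a normal-scores estimator with leverage weights and prove that it is asymptotically at least as efficient as least squares. The result allows arbitrary mis-specification, arbitrary fixed designs whose dimension is any fraction below one of the sample size, and averaging over a subexponential number of candidate models. The minimized loss gives a confidence interval that is asymptotically valid without second moments, and that is no longer than the least squares interval on every data set. For model averaging with the Wilcoxon loss, the Hodges--Lehmann bound $0.864$ fails, and the exact worst-case efficiency is $9\pi^4/1024\approx0.856$. Over arbitrary designs, the worst-case efficiency drops to zero if either the normal scores are replaced by Wilcoxon scores or the weights are removed.
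\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies the estimation of a treatment effect on one unit observed over $T$ periods. Its untreated outcomes are predicted from many control units, and none of the prediction models is believed to be correct. The usual predictions come from least squares, either on a simplex (Abadie et al., 2010) or without constraints (Hsiao et al., 2012). Least squares adjustment is also the standard tool in randomized experiments, where it is valid without a correct model (Lin, 2013).

Least squares loses much of its accuracy under heavy tails. For this reason Lv and Li (2026) fit and average a collection of possibly mis-specified models with the Wilcoxon rank loss. The case for ranks rests on two classical results. Relative to least squares, Wilcoxon scores have efficiency at least $0.864$ (Hodges and Lehmann, 1956), and normal scores have efficiency at least one (Chernoff and Savage, 1958). Both bounds carry over to the rank regression of Jaeckel (1972) in a correct linear model of fixed dimension. Lv and Li (2026) derive limit distributions under mis-specification, but compare their method with least squares only numerically. Their work thus raises a basic question: is it still safe to replace least squares by ranks when the models are wrong and the controls are many?

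The classical results do not answer it. Under mis-specification the two fits have different limits, so their residuals have different distributions. With proportionally many regressors neither fit is consistent, and the geometry of the design matters. Recent work on rank regression (Wang et al., 2020; Tu et al., 2026) assumes a linear model. So does the theory of robust regression in proportional dimension, which also requires a random or suitably regular design (El Karoui et al., 2013; Donoho and Montanari, 2016; Lei et al., 2018). The closest model-free result is that of Ghosh et al. (2026). They recover the bound $0.864$ for the estimator of Rosenbaum (2002), which ranks the residuals of a \emph{least squares} fit. We know of no published guarantee for mis-specified rank fits, or for arbitrary designs of proportional dimension.

We make three contributions. First, we prove a Chernoff--Savage theorem that needs neither a regression model nor a condition on the leverages. It concerns a convex, tuning-free estimator that applies normal scores to studentized residuals. Second, we show that the minimized loss gives a conservative standard error which never exceeds that of least squares. Third, we find the exact worst case for the natural alternatives. Table \ref{tab} summarizes the efficiency results.

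\begin{table}[h]\centering\small
\caption{Worst-case efficiency relative to least squares over the same class.}\label{tab}
\begin{tabular}{lcc}\hline
Loss & Model averaging, synthetic control & Arbitrary designs\\\hline
Wilcoxon, weighted or not & $9\pi^4/1024$ & $0$\\
Normal scores, unweighted & $1$ & $0$\\
Normal scores, leverage-weighted & $1$ & $1$\\\hline
\end{tabular}
\end{table}

The proof does not expand the rank fit. A change of measure, as in Le Cam's third lemma, reduces the problem to the growth of the minimized loss when Gaussian noise is added to the data. We bound this growth by rotating a dual solution towards the added noise. Our setting is narrower than that of Lv and Li (2026) in two respects: the effect is constant, and the treated periods are randomized or exchangeable. Technical lemmas and all proofs are in the Supplementary Material.

\section{Methodology}\label{sec:method}
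\subsection{Notation}

Let $Y_t(0)$ be the untreated outcome in period $t$, and let $d_t\in\{0,1\}$ indicate treatment. There are $T_2$ treated and $T_1=T-T_2$ untreated periods, and $\rho=T_1T_2/T^2$. As in Rosenbaum (2002) and the leading case of Athey et al. (2023), the effect is additive and constant, so that we observe
\[
\bm Y=\bm Y(0)+\Delta\bm d .
\]
The index $t$ may equally label the units of a randomized experiment.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\|\cdot\|$ for the Euclidean norm, and $\bm e_t$ for the coordinate vectors. The vector $\bm G\in\mathbb R^T$ and the scalars $Z,Z_1,Z_2,\ldots$ are standard normal and, unless stated otherwise, independent of everything else. Constants $C$ do not depend on $T$.

\subsection{Model set-up}

We decompose the untreated outcomes as
\begin{equation}\label{model}
Y_t(0)=\mu_t+\epsilon_t,\qquad t=1,\ldots,T,
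\end{equation}
where $\bm\mu$ is an unknown, arbitrary vector and the $\epsilon_t$ are independent. In a factor model, $\mu_t$ may be the common component of the treated unit. The analyst chooses the counterfactual from a class
\[
\cC=\cX+\cK\subset\mathbb R^T .
\]
Here $\cX$ is a linear space containing the constant vector $\bm 1$, spanned by the regressors with unrestricted coefficients. The set $\cK$ is nonempty, compact and convex. It is the convex hull of the control series for synthetic control, and the convex hull of the candidate predictions for model averaging. We do not assume that $\bm\mu\in\cC$. Both $\bm\mu$ and $\cC$ are treated as fixed; if they are random, we condition on them. Everything may change with $T$.

Let $\bm M$ be the orthogonal projection onto $\cX^\perp$, and let $m=T-\dim\cX$. The least squares estimator $\hat\Delta_{\rm LS}$ minimizes $\|\bm Y-\theta\bm d-\bm c\|$ over $\theta\in\mathbb R$ and $\bm c\in\cC$. Its residual vector is $\hat{\bm r}\in\cX^\perp$, and $\hat\sigma=\|\hat{\bm r}\|/\sqrt m$.

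\subsection{The leverage-weighted rank estimator}

Put $b_t=M_{tt}^{1/2}$ and $\omega_t=b_t^2/m$. Thus $1-b_t^2$ is the leverage of period $t$, and $\sum_t\omega_t=1$. For $\bm r\in\mathbb R^T$, let $Q_{\bm r}$ be the quantile function of the distribution with mass $\omega_t$ at $r_t/b_t$, omitting periods with $b_t=0$. Define the loss and its profile by
\begin{equation}\label{loss}
\cL(\bm r)=m\int_0^1Q_{\bm r}(u)J(u)\,du,\qquad
\cR(\bm y)=\min_{\bm c\in\cC}\cL(\bm y-\bm c).
\end{equation}
We consider normal scores, $J=\Phi^{-1}$, and Wilcoxon scores, $J(u)=\sqrt3(2u-1)$. With normal scores, the proposed estimator and its scale are
\begin{equation}\label{est}
\hat\Delta\in\arg\min_\theta\cR(\bm Y-\theta\bm d),\qquad
\hat D=m^{-1}\cR(\bm Y-\hat\Delta\bm d).
\end{equation}
Their Wilcoxon counterparts are denoted by $\hat\Delta_W$ and $\hat D_W$. The loss is a seminorm (Lemma \ref{lem:dual}), so the minima are attained. Any measurable minimizer may be used.

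If all leverages are equal, $\cL$ is a multiple of Jaeckel's dispersion. In general we call the loss \emph{unweighted} when $b_t$ is replaced by $1$ and $m$ by $T$ in its definition. The weights $b_t$ are those proposed by Schweppe for M-estimation (Handschin et al., 1975), for the different purpose of resisting bad data.

The Cauchy--Schwarz inequality gives $\cL(\bm r)\le\sqrt m\|\bm r\|$. Hence $\hat D\le\hat\sigma$ and $\hat D_W\le\hat\sigma$ on every data set. More precisely, suppose that $\hat\sigma>0$ and let $\hat W^2=\int_0^1(Q_{\hat{\bm r}}/\hat\sigma-\Phi^{-1})^2$. This is the squared Wasserstein distance of the studentized residuals from normality (compare del Barrio et al., 1999). Expanding the square gives
\begin{equation}\label{det}
\hat D\le\cL(\hat{\bm r})/m=\hat\sigma\,(1-\hat W^2/2).
\end{equation}

\section{Theoretical results}\label{sec:theory}
\subsection{Normal scores when all candidate models may be mis-specified}

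We use the following conditions.
\begin{enumerate}
\item[(C1)] The vector $\bm d$ is uniform on the binary vectors with $T_2$ ones and independent of $\bm\epsilon$. For some $c_0>0$, $\min(T_1,T_2,m)\ge c_0T$.
\item[(C2)] The $\epsilon_t$ are independent with densities $e^{-U_t}$, where $U_t$ is twice continuously differentiable and $|U_t''|\le\Lambda$ for a constant $\Lambda$.
\item[(C3)] For some fixed $q>1$ and some $\bm c^*\in\cC$, both $\max_t\E|\epsilon_t|^q$ and $T^{-1}\sum_t|\mu_t-c_t^*|^q$ are bounded.
\item[(C4)] The Gaussian width $w_T=\E\max_{\bm k\in\cK}\bm k^\top\bm M\bm G$ is $o(T)$.
\item[(C5)] Condition (C3) holds with some $q>2$, and the residual $\bm r$ of the Euclidean projection of $\bm Y(0)$ on $\cC$ satisfies $\max_t|r_t|=o_p(\sqrt T)$.
\end{enumerate}

Condition (C1) restricts $\cX$ only through its dimension. Under randomization, $\bm\mu$ and the controls may have any serial dependence. The condition also covers a fixed post-treatment window when the periods are exchangeable and $\cC$ is built symmetrically from them, since a random relabeling of time leaves the estimators unchanged. Exchangeability is likewise the basis of exact inference in Chernozhukov et al. (2021).

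Condition (C2) allows skewness and heteroskedasticity, and includes normal, logistic, Student and contaminated normal errors. As $\bm\mu$ is arbitrary, it only asks that the outcomes have a smooth component, however small. Section \ref{sec:ci} treats outcomes without one. Condition (C3) permits infinite variance and a non-vanishing approximation error.

For (C4), suppose that $\cK$ is the convex hull of $S$ candidate models, each a centered ball of radius $R\sqrt T$ in a subspace of dimension at most $\bar p$. Then $w_T\le R\sqrt T(\sqrt{\bar p}+\sqrt{2\log S})$, so for fixed $R$ it suffices that $\bar p+\log S=o(T)$. Condition (C5) is needed only for the asymptotic normality of least squares.

The first proposition is the core of the argument. It says that added noise increases the minimized rank loss at least as fast as Pythagoras' theorem would suggest.

\begin{proposition}\label{pro:growth}
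Assume (C1) and (C4). For normal scores, there is a sequence $\eta_T\to0$ such that, with $\kappa=1$,
\begin{equation}\label{growth}
\E\,\cR(\bm y+h\bm G)\ge(1-\eta_T)\big\{\cR(\bm y)^2+\kappa h^2m^2\big\}^{1/2}-\eta_TT
\end{equation}
for all $\bm y\in\mathbb R^T$ and $0\le h\le1$. If $\cX={\rm span}(\bm 1)$, then \eqref{growth} holds for Wilcoxon scores with $\kappa=3\pi^2/32$.
\end{proposition}

Let $s_t=U_t'(\epsilon_t)$ be the location scores, and put $D_T=m^{-1}\E\,\cR(\bm Y(0))$.

\begin{proposition}\label{pro:info}
Assume (C1)--(C4), and consider either case of Proposition \ref{pro:growth}. Then $0<\liminf D_T\le\limsup D_T<\infty$, and every subgradient $\bm v$ of $\cR$ at $\bm Y(0)$ satisfies
\[
m^{-1}\bm v^\top\bm s\ge\kappa/D_T-o_p(1).
\]
\end{proposition}

We say that an estimator $\tilde\Delta$ has \emph{efficiency at least} $e$ if
\begin{equation}\label{eff}
\limsup_{T\to\infty}\Pr\big(\sqrt{e\,m\rho}\,|\tilde\Delta-\Delta|>x\hat\sigma\big)\le2\{1-\Phi(x)\}\quad\text{for all }x>0 .
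\end{equation}
It has \emph{efficiency at most} $e$ if the reverse inequality holds for the lower limit. By Theorem \ref{th:ls} below, these statements are the usual bounds on the ratio of asymptotic variances whenever $\tilde\Delta$ is asymptotically normal about $\Delta$.

\begin{thm}\label{th:main}
Assume (C1)--(C4). Then $\hat D=D_T+o_p(1)$ and, for either sign and all $x>0$,
\[
\limsup_{T\to\infty}\Pr\big\{\pm\sqrt{m\rho}\,(\hat\Delta-\Delta)>x\hat D\big\}\le1-\Phi(x).
\]
In particular, $\hat\Delta$ is $\sqrt T$-consistent and has efficiency at least one. If $\Pr(\hat W\ge W_0)\to1$ for a constant $W_0>0$, its efficiency is at least $(1-W_0^2/2)^{-2}>1$.
\end{thm}

\begin{thm}\label{th:ls}
Assume (C1)--(C5). Then $\sqrt{m\rho}\,(\hat\Delta_{\rm LS}-\Delta)/\hat\sigma\stackrel{d}{\to}\cN(0,1)$.
\end{thm}

\begin{remark}
Theorem \ref{th:main} gives a strict gain unless the studentized least squares residuals look normal. The constant one cannot be raised, because least squares is the best equivariant estimator in the Gaussian linear model. The theorem bounds tail probabilities and does not assert that $\hat\Delta$ has a normal limit. For identically distributed outcomes and no regressors, Proposition \ref{pro:info} and \eqref{det} reduce to the two inequalities in the proof of the Chernoff--Savage theorem by Gastwirth and Wolff (1968).
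\end{remark}

\subsection{Wilcoxon scores and unweighted ranks}

When $\cX={\rm span}(\bm 1)$, the Wilcoxon loss is a multiple of $\sum_{t,t'}|r_t-r_{t'}|$. This is the pairwise loss of Lv and Li (2026), without their Mallows weights.

\begin{thm}\label{th:wil}
Let $\cX={\rm span}(\bm 1)$.

(a) Under (C1)--(C4), the tail bound of Theorem \ref{th:main} holds for $\hat\Delta_W$, with $\hat D$ replaced by $32\hat D_W/(3\pi^2)$. Hence $\hat\Delta_W$ has efficiency at least $9\pi^4/1024$.

(b) For every $e>9\pi^4/1024$, there is an example with independent, identically distributed periods and two candidate predictions in which (C1)--(C5) hold and $\hat\Delta_W$ has efficiency at most $e$.
\end{thm}

\begin{thm}\label{th:zero}
Let $e>0$. For each of the following estimators, there is a sequence of problems satisfying (C1)--(C5), with $\cK=\{\bm 0\}$ and normal errors, along which its efficiency is at most $e$:

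(a) the unweighted normal-scores estimator;

(b) the Wilcoxon estimator, on designs whose leverages are all equal.
\end{thm}

\begin{remark}
Theorem \ref{th:wil} shows that Wilcoxon model averaging is nearly safe however wrong the candidates are, although the classical constant fails. The number $9\pi^4/1024$ was found by Hallin and Tribel (2000) in a different problem, the efficiency of rank autocorrelations. Theorem \ref{th:zero} shows that both ingredients of \eqref{est} are needed. By part (b), no weights that depend only on leverage can repair the Wilcoxon loss. In these examples the constant $c_0$ in (C1) depends on $e$.
\end{remark}

\section{Implementation details}
\subsection{Computation}

Sort the values $r_t/b_t$ as $x_1\le\cdots\le x_n$, and let $0=p_0<p_1<\cdots<p_n=1$ be their cumulative weights. Put $I(p)=\varphi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$. The normal-scores loss is then
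\[
\cL(\bm r)=m\sum_{j=1}^nx_j\{I(p_{j-1})-I(p_j)\}.
\]
One sort yields both its value and a subgradient. Thus \eqref{est} is a convex program with no tuning parameter.

\subsection{A confidence interval for the treatment effect}\label{sec:ci}

Let $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. By Theorem \ref{th:main}, the interval
\begin{equation}\label{ci}
{\rm CI}_{1-\alpha}=\Big[\hat\Delta-z_{\alpha/2}\hat D/\sqrt{m\rho},\ \hat\Delta+z_{\alpha/2}\hat D/\sqrt{m\rho}\Big]
\end{equation}
has asymptotic coverage at least $1-\alpha$. It needs neither density estimation nor resampling. By \eqref{det}, it is never longer than the least squares interval $\hat\Delta_{\rm LS}\pm z_{\alpha/2}\hat\sigma/\sqrt{m\rho}$. For discrete outcomes or a fixed finite population, the analyst can supply the smooth component, at an arbitrarily small cost.

\begin{corollary}\label{cor}
Let $\bm Y(0)=\bm\mu$ be non-random, and assume (C1), (C3) and (C4). Fix $h>0$ and compute \eqref{ci} from $\bm Y+h\bm G$. Then its asymptotic coverage is at least $1-\alpha$, and $\hat D^2\le(\hat\sigma^2+h^2)\{1+o_p(1)\}$, where $\hat\sigma$ is computed from $\bm Y$.
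\end{corollary}

\section*{Supplementary Material}

\subsection*{S1. Known results}

\begin{enumerate}
\item[(F1)] If $F$ is $\ell$-Lipschitz, then $\E e^{\lambda\{F(\bm G)-\E F(\bm G)\}}\le e^{\lambda^2\ell^2/2}$ for all real $\lambda$. Hence $\Pr\{F(\bm G)>\E F(\bm G)+x\}\le e^{-x^2/(2\ell^2)}$ and ${\rm Var}\,F(\bm G)\le\ell^2$ (Boucheron et al., 2013, Chapter 5).
\item[(F2)] A set of Gaussian width $w$ has an $\varepsilon$-net of log-cardinality at most $Cw^2/\varepsilon^2$. If $\bm s$ has independent coordinates with $\E e^{\lambda s_t}\le e^{\Lambda\lambda^2/2}$ for all $\lambda$, then the expected supremum of $\bm k^\top\bm s$ over the set is at most $C\sqrt\Lambda\,w$. These are the inequalities of Sudakov and Talagrand (Vershynin, 2018, Sections 7.4 and 8.6).
\item[(F3)] Martingale differences satisfy $\E|\sum_t\xi_t|^q\le2\sum_t\E|\xi_t|^q$ for $1\le q\le2$ (von Bahr and Esseen, 1965).
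\item[(F4)] Under (C1), if $\sum_ta_t=0$, $\max_t|a_t|\to0$ and $\rho\sum_ta_t^2\to a^2$, then $\sum_ta_td_t\stackrel d\to\cN(0,a^2)$ (H\'ajek, 1960).
\item[(F5)] Write $P\preceq P'$ if $\int g\,dP\le\int g\,dP'$ for all convex $g$. For integrable laws with quantile functions $Q$ and $Q'$, this holds if and only if the means agree and $\int_p^1Q\le\int_p^1Q'$ for all $p$ (Shaked and Shanthikumar, 2007, Section 3.A).
\item[(F6)] For $U$ as in (C2), the equation $d\epsilon(\tau)=-U'(\epsilon(\tau))\,d\tau+\sqrt2\,dB(\tau)$, with $B$ a Brownian motion, has a unique strong solution. The density $e^{-U}$ is stationary for it (Roberts and Tweedie, 1996).
\end{enumerate}

Under (C2), $U_t(x-\lambda)\le U_t(x)-\lambda U_t'(x)+\Lambda\lambda^2/2$. Since $e^{-U_t(x-\lambda)}$ integrates to one,
\begin{equation}\label{subg}
\E e^{\lambda s_t}\le e^{\Lambda\lambda^2/2}\ \text{ for all }\lambda,\qquad\text{and hence}\qquad\E s_t=0,\quad\E s_t^2\le\Lambda .
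\end{equation}

\subsection*{S2. Technical lemmas}

Let $P_J$ be the law of $J(u)$ for $u$ uniform on $(0,1)$. Define
\[
\cV=\Big\{(b_t\psi_t)_{t\le T}:\ \sum_t\omega_t\delta_{\psi_t}\preceq P_J\Big\},\qquad H(\bm v)=\max_{\bm k\in\cK}\bm v^\top\bm k .
\]
The set $\cV$ is closed, convex and symmetric.

\begin{lemma}\label{lem:dual}
Every $\bm v\in\cV$ satisfies $\|\bm v\|^2\le m$ and $\sum_t|v_t|^k\le C_kT$ for $k\ge2$. Moreover,
\begin{equation}\label{dual}
\cL(\bm r)=\max_{\bm v\in\cV}\bm v^\top\bm r,\qquad
\cR(\bm y)=\max_{\bm v\in\cV\cap\cX^\perp}\{\bm v^\top\bm y-H(\bm v)\}.
\end{equation}
The same holds for the unweighted loss, with $b_t=1$ and $T$ in place of $m$.
\end{lemma}

\begin{proof}
As $b_t\le1$, we have $\sum_t|v_t|^k\le m\sum_t\omega_t|\psi_t|^k\le m\int_0^1|J|^k$, and $\int_0^1J^2=1$. Relabel the $n$ periods with $b_t>0$ so that $x_j=r_j/b_j$ is nondecreasing, and let $p_j=\omega_1+\cdots+\omega_j$. Since $\sum_t\omega_t\psi_t=0$, summation by parts and (F5) give
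\[
\frac{\bm v^\top\bm r}m=\sum_{j<n}(x_{j+1}-x_j)\sum_{l>j}\omega_l\psi_l
\le\sum_{j<n}(x_{j+1}-x_j)\int_{p_j}^1J=\frac{\cL(\bm r)}m .
\]
Equality holds when $\psi_j$ is the average of $J$ over $(p_{j-1},p_j)$, and this choice is feasible by Jensen's inequality. The formula for $\cR$ follows from the minimax theorem, as $\cV$ is compact.
\end{proof}

Thus $\cR$ is nonnegative, convex, $\sqrt m$-Lipschitz and invariant under translation by $\cX$. Let $\bm v(\bm y)$ be the maximizer of least norm in the formula for $\cR(\bm y)$. It is a measurable choice of subgradient.

The next lemma says that $\cV$ is almost invariant under rotation towards a random direction in $\cX^\perp$. It uses both the normal scores and the weights. Let $\bm M'$ be the projection onto the orthogonal complement of $\cX+{\rm span}(\bm b)$, where $\bm b=(b_t)$. Then ${\rm tr}\,\bm M'\ge m-1$ and $M'_{tt}\le b_t^2$.

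\begin{lemma}\label{lem:rot}
Let $J=\Phi^{-1}$, $\bm v\in\cV$ and $0\le\alpha\le\pi/2$. Put
\[
\bm v'=\bm v\cos\alpha+\bm M'\bm G\sin\alpha,\qquad\gamma=\inf\{\lambda>0:\bm v'\in\lambda\cV\}.
\]
Then $(\E\gamma^2)^{1/2}\le1+\eta'_m$, where $\eta_m'\ge0$ depends only on $m$ and tends to zero as $m\to\infty$.
\end{lemma}

\begin{proof}
If $b_t=0$ then $v_t'=0$, so such periods can be ignored. For the others, write $v_t=b_t\psi_t$ and $v_t'=b_t\psi_t'$. Then
\[
\psi_t'=\psi_t\cos\alpha+\bm u_t^\top\bm G\sin\alpha,\qquad\bm u_t=\bm M'\bm e_t/b_t,\qquad\|\bm u_t\|\le1,
\]
and $\sum_t\omega_t\psi_t'=\bm b^\top\bm v'/m=0$. For $0<p\le1/2$, define the tail sums
\[
F_p^\pm=\max\Big\{\pm\sum_t\omega_ta_t\psi_t':\ \bm a\in[0,1]^T,\ \sum_t\omega_ta_t=p\Big\}.
\]
They are nonnegative, and $F_p^\pm/p$ is nonincreasing in $p$. Since $\int_{1-p}^1\Phi^{-1}=I(p)$, (F5) gives
\[
\gamma=\sup_{0<p\le1/2}\max(F_p^+,F_p^-)/I(p).
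\]

We first bound the means. For real $c$, $F_p^+\le pc+\sum_t\omega_t(\psi_t'-c)_+$. Using $\|\bm u_t\|\le1$ and then $\bm v\in\cV$,
\begin{align*}
\E\sum_t\omega_t(\psi_t'-c)_+&\le\sum_t\omega_t\E(\psi_t\cos\alpha+Z\sin\alpha-c)_+\\
&\le\E(Z_1\cos\alpha+Z\sin\alpha-c)_+=\E(Z-c)_+ .
\end{align*}
The choice $c=\Phi^{-1}(1-p)$ gives $\E F_p^+\le I(p)$. By symmetry, $\E F_p^-\le I(p)$.

We next bound the fluctuations. For every admissible $\bm a$, the vector $\sum_t\omega_ta_t\bm u_t$ has norm at most $p$. It also equals $m^{-1}\bm M'(a_tb_t)_t$, whose norm is at most $\sqrt{p/m}$. Hence $F_p^\pm$ is Lipschitz in $\bm G$ with constant $\ell_p=\min(p,\sqrt{p/m})$. There is a universal $c_1>0$ such that $I(p)^2\ge2c_1p^2\log(1/p)$ on $(0,1/2]$. Therefore
\begin{equation}\label{ratio}
I(p)^2/\ell_p^2\ge2c_1\max(1,pm)\log(1/p).
\end{equation}
Fix $\varepsilon>0$ and let $p_j=(1+\varepsilon)^{-j}/2$. By (F1),
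\[
\sum_{j\ge0}\Pr\{F_{p_j}^\pm>(1+\varepsilon)I(p_j)\}\le\sum_{j\ge0}p_j^{\,c_1\varepsilon^2\max(1,p_jm)} .
\]
The right side tends to zero as $m\to\infty$, by dominated convergence. If none of these events occurs, then for $p_{j+1}\le p\le p_j$,
\[
F_p^\pm\le(1+\varepsilon)F_{p_{j+1}}^\pm\le(1+\varepsilon)^2I(p_{j+1})\le(1+\varepsilon)^2I(p).
\]
So the median of $\gamma$ is at most $(1+\varepsilon)^2$ for large $m$. Finally, $\gamma$ is Lipschitz in $\bm G$ with constant $\ell=\sup_p\ell_p/I(p)$, which tends to zero by \eqref{ratio}. By the variance bound in (F1), $(\E\gamma^2)^{1/2}$ exceeds the median by at most $2\ell$. All these bounds depend only on $m$ and $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:conc}
Assume (C3), and let $\xi_1,\ldots,\xi_T$ be independent with $\max_t\E|\xi_t|^q\le C$. Then $\E\,\cR(\bm\mu+\bm\xi)=O(T)$ and $\cR(\bm\mu+\bm\xi)=\E\,\cR(\bm\mu+\bm\xi)+o_p(T)$.
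\end{lemma}

\begin{proof}
We may take $q\le2$. H\"older's inequality and Lemma \ref{lem:dual} give $\cR(\bm\mu+\bm\xi)\le CT^{1-1/q}\|\bm\mu-\bm c^*+\bm\xi\|_q$, which proves the first claim. By the same lemma, $\cR$ is $CT^{1/k}$-Lipschitz in each coordinate, for any fixed $k\ge2$. Applying (F3) to its Doob martingale bounds the $L^q$ norm of $\cR-\E\cR$ by $CT^{1/k+1/q}$. This is $o(T)$ for large $k$.
\end{proof}

Let $\tilde{\bm d}=\bm d-(T_2/T)\bm 1$. The last lemma is a conditional form of Le Cam's third lemma. It requires no continuity of $\bm v(\cdot)$.

\begin{lemma}\label{lem:lecam}
Assume (C1) and (C2). Let $\bm v(\cdot)$ be any measurable map with $\bm v(\bm y)^\top\bm 1=0$ and $\|\bm v(\bm y)\|^2\le T$. Write $\bm v=\bm v(\bm Y(0))$, and suppose that $\max_t|v_t|=o_p(\sqrt T)$. For non-random $\theta=O(T^{-1/2})$, put
\[
A(\theta)=T^{-1/2}\,\bm v(\bm Y(0)-\theta\tilde{\bm d})^\top\tilde{\bm d}.
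\]
Then, for every bounded continuous $g$,
\[
\E g\{A(\theta)\}-\E g\big\{T^{-1/2}(\sqrt\rho\,\|\bm v\|Z-\theta\rho\,\bm v^\top\bm s)\big\}\to0 .
\]
\end{lemma}

\begin{proof}
A change of variables, conditional on $\bm d$, gives $\E g\{A(\theta)\}=\E[g\{A(0)\}e^L]$, where
\[
L=\sum_t\{U_t(\epsilon_t)-U_t(\epsilon_t+\theta\tilde d_t)\}=-B-\sum_tR_t,\qquad B=\theta\bm s^\top\tilde{\bm d},\qquad|R_t|\le\Lambda\theta^2/2 .
\]
Given $\bm d$, the $R_t$ are independent. The conditional mean of their sum is affine in $\bm d$, with coefficients $O(\theta^2)$. Hence ${\rm Var}(\sum_tR_t)=O(T\theta^4)$, and $L=-B-c_T+o_p(1)$ for bounded constants $c_T$. By \eqref{subg}, $\E e^{2L}\le e^{3\Lambda T\theta^2}$, so $e^L$ is uniformly integrable.

Let $\bar s$ be the average of the $s_t$. By \eqref{subg}, $\theta\max_t|s_t-\bar s|=o_p(1)$ and $\rho\theta^2\|\bm s-\bar s\bm 1\|^2=\varsigma_T^2+o_p(1)$ for bounded constants $\varsigma_T$. Any subsequence has a further subsequence along which $c_T\to c$, $\varsigma_T\to\varsigma$ and
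\[
\big(\rho\|\bm v\|^2/T,\ \theta\rho\,\bm v^\top\bm s/\sqrt T\big)\stackrel d\to(a^2,\beta),
\]
where $a\ge0$ and $\beta$ may be random. Apply (F4), conditionally on $\bm\epsilon$, to linear combinations of $A(0)$ and $B$. This shows that $(A(0),B)\stackrel d\to(A_\infty,B_\infty)$, where given $(a,\beta)$ the limit is centered normal with variances $a^2$ and $\varsigma^2$ and covariance $\beta$. By uniform integrability,
\[
\E g\{A(\theta)\}\to\E\{g(A_\infty)e^{-B_\infty-c}\}=e^{\varsigma^2/2-c}\,\E g(aZ-\beta).
\]
Taking $g=1$ shows that $c=\varsigma^2/2$, which completes the proof.
\end{proof}

Suppose that $\bm v(\cdot)$ is a subgradient of a convex profile that is invariant under translation by $\bm 1$, and that $\tilde\Delta$ is the corresponding estimator. Then $\tilde\Delta-\Delta$ minimizes a convex function of $\theta$ with subgradient $-\sqrt TA(\theta)$. Consequently,
\begin{equation}\label{sandwich}
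\{\tilde\Delta-\Delta>\theta\}\subset\{A(\theta)\ge0\},\qquad
\{A(\theta)>0\}\subset\{\tilde\Delta-\Delta\ge\theta\}.
\end{equation}
Taking complements gives the corresponding inclusions for the lower tail. By Lemma \ref{lem:dual}, Lemma \ref{lem:lecam} applies to all the rank losses in this paper.

\subsection*{S3. Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{pro:growth}]
\emph{Normal scores.} Apply Lemma \ref{lem:rot} with $\bm v=\bm v(\bm y)$. Then $\bm v'\in\gamma\cV\cap\cX^\perp$, so for every $\bm c\in\cC$,
\[
\gamma\,\cL(\bm y+h\bm G-\bm c)\ge\bm v'^\top(\bm y+h\bm G)-H(\bm v)\cos\alpha-H(\bm M'\bm G)\sin\alpha .
\]
Jensen's inequality gives $0\le\E H(\bm M'\bm G)\le w_T$. Minimizing over $\bm c$ and taking expectations, we obtain
\[
\E\{\gamma\,\cR(\bm y+h\bm G)\}\ge\cR(\bm y)\cos\alpha+h(m-1)\sin\alpha-w_T .
\]
By the Cauchy--Schwarz inequality, Lemma \ref{lem:rot} and (F1), the left side is at most $(1+\eta_m')\{\E\,\cR(\bm y+h\bm G)+h\sqrt m\}$. The maximum of the right side over $\alpha$ is $\{\cR(\bm y)^2+h^2(m-1)^2\}^{1/2}-w_T$. With (C4), this proves \eqref{growth}.

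\emph{Wilcoxon scores.} For a law $P$ with distribution function $F$, let
\[
\Gamma(P)=\sqrt3\int F(1-F)=\frac{\sqrt3}2\iint|x-x'|\,dP(x)\,dP(x').
\]
When $\cX={\rm span}(\bm 1)$, we have $\cL(\bm r)=\sqrt{mT}\,\Gamma(P_{\bm r})$, where $P_{\bm r}$ is the empirical law of the $r_t$. Let $F$ and $f$ be the distribution function and density of $P_{\bm r}*\cN(0,\tau)$. The heat equation and integration by parts give $\partial_\tau\int F(1-F)=\int f^2$. Hence
\[
\partial_\tau\Gamma^2=6\int F(1-F)\int f^2\ge6\Big\{\int\sqrt{F(1-F)}\,f\Big\}^2=6\Big(\frac\pi8\Big)^2=\kappa .
\]
The double sums defining $\E\Gamma(P_{\bm r+h\bm G})$ and $\Gamma(P_{\bm r}*\cN(0,h^2))$ differ only on the diagonal. Therefore
\[
\E\,\cL(\bm r+h\bm G)\ge\{\cL(\bm r)^2+\kappa h^2m^2\}^{1/2}-C .
\]
The loss is $\sqrt T$-Lipschitz and depends on $\bm r$ only through $\bm M\bm r$. Take an $\varepsilon\sqrt T$-net of $\bm M\cK$ as in (F2), and apply (F1) at each of its points. This gives
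\[
\E\max_{\bm k\in\cK}\big\{\E\,\cL(\bm y-\bm k+h\bm G)-\cL(\bm y-\bm k+h\bm G)\big\}\le2\varepsilon T+Cw_T/\varepsilon .
\]
The infimum over $\varepsilon$ is $O(\sqrt{w_TT})=o(T)$, and \eqref{growth} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:info}]
Lemma \ref{lem:conc} shows that $D_T$ is bounded. Fix $0<\tau\le1/2$. Run the diffusion in (F6) from $\epsilon_t(0)=\epsilon_t$, independently for each $t$. Then $\bm\epsilon(\tau)$ has the same law as $\bm\epsilon$, and
\[
\bm\epsilon(\tau)=\bm\epsilon-\tau\bm s+\sqrt{2\tau}\,\bm G+\bm R,\qquad
R_t=-\int_0^\tau\{U_t'(\epsilon_t(u))-U_t'(\epsilon_t)\}\,du ,
\]
with $\bm G$ independent of $\bm\epsilon$. By stationarity and \eqref{subg}, the $L^2$ norm of $\epsilon_t(u)-\epsilon_t$ is at most $u\sqrt\Lambda+\sqrt{2u}$. Thus $\E R_t^2\le C\tau^3$. Here and below, $C$ does not depend on $\tau$. Since $\cR$ is $\sqrt m$-Lipschitz,
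\[
D_T\ge m^{-1}\E\,\cR\big(\bm Y(0)-\tau\bm s+\sqrt{2\tau}\,\bm G\big)-C\tau^{3/2}.
\]
Let $D_T'=m^{-1}\E\,\cR(\bm Y(0)-\tau\bm s)$, which is bounded by Lemma \ref{lem:conc}. Apply \eqref{growth} conditionally on $\bm\epsilon$, and then Jensen's inequality, to obtain
\[
D_T\ge(D_T'^2+2\kappa\tau)^{1/2}-C\tau^{3/2}-o(1).
\]
A small fixed $\tau$ shows that $\liminf D_T>0$. The same inequality then gives
\[
D_T-D_T'\ge\frac{D_T^2-D_T'^2}{2D_T}\ge\frac{\kappa\tau}{D_T}-C\tau^{3/2}-o(1).
\]
By convexity and Lemma \ref{lem:conc},
\[
\tau\,\bm v^\top\bm s\ge\cR(\bm Y(0))-\cR(\bm Y(0)-\tau\bm s)=m(D_T-D_T')+o_p(T).
\]
Hence $m^{-1}\bm v^\top\bm s\ge\kappa/D_T-C\sqrt\tau-o_p(1)$. As $\tau$ is arbitrary, the result follows.
\end{proof}

\subsection*{S4. Proofs of the theorems}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:wil}(a)]
Fix $x>0$ and put $\theta=xD_T/(\kappa\sqrt{m\rho})=O(T^{-1/2})$. Proposition \ref{pro:info} and Lemma \ref{lem:dual} give
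\[
\theta\rho\,\bm v^\top\bm s\ge\sqrt{m\rho}\,\{x-o_p(1)\},\qquad\sqrt\rho\,\|\bm v\|\le\sqrt{m\rho}.
\]
Apply Lemma \ref{lem:lecam} with a continuous $g$ between the indicators of $[0,\infty)$ and $(-\varepsilon,\infty)$. Since $m\rho/T$ is bounded away from zero, we get $\limsup\Pr\{A(\theta)\ge0\}\le1-\Phi(x-C\varepsilon)$ for small $\varepsilon$. Let $\varepsilon\to0$ and use \eqref{sandwich}. For the estimator $\tilde\Delta$ under consideration,
\[
\limsup\Pr\big\{\sqrt{m\rho}\,(\tilde\Delta-\Delta)>xD_T/\kappa\big\}\le1-\Phi(x).
\]
The lower tail follows in the same way from $A(-\theta)$. In particular, $\tilde\Delta-\Delta=O_p(T^{-1/2})$.

By the Lipschitz property and Lemma \ref{lem:conc},
\[
m^{-1}\cR(\bm Y-\tilde\Delta\bm d)=m^{-1}\cR(\bm Y(0))+O_p(T^{-1/2})=D_T+o_p(1).
\]
As $D_T$ is bounded away from zero, it may be replaced by $\hat D$ or $\hat D_W$ in the tail bounds. The efficiency statements follow from \eqref{det}, from $\hat D_W\le\hat\sigma$ and from $(3\pi^2/32)^2=9\pi^4/1024$.
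\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ls}]
Absorbing $\E\bm\epsilon$ into $\bm\mu$, we may assume that $\E\bm\epsilon=\bm 0$. The residual in (C5) has the form
\[
\bm r=\bm M(\bm\mu-\bm c^*)+\bm M\bm\epsilon-\bm M(\hat{\bm k}-\bm k^*),
\]
with $\hat{\bm k},\bm k^*\in\cK$ and $\bm k^*$ non-random. Take the inner product of each term with $\bm s$. The first is $O_p(\sqrt T)$. The third is $o_p(T)$, by (C4) and (F2) applied to $\pm\bm s$. Integration by parts gives $\E\epsilon_ts_t=1$, and H\"older's inequality bounds $\E\epsilon_t^2s_t^2$. So the second has mean $m$ and variance $O(T)$. Thus $\bm r^\top\bm s=m+o_p(T)$.

The distance $\|\bm r\|$ is a convex $1$-Lipschitz function of $\bm\epsilon$. With $\bm\epsilon'$ an independent copy, the Efron--Stein inequality gives ${\rm Var}\|\bm r\|\le\E\max_t(\epsilon_t-\epsilon_t')^2=O(T^{2/q})$. Hence $\|\bm r\|/\sqrt m=\sigma_T+o_p(1)$ for bounded constants $\sigma_T$. They are bounded away from zero because $\bm r^\top\bm s\le\|\bm r\|\|\bm s\|$.

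Apply Lemma \ref{lem:lecam} to $\bm v=\sqrt m\,\bm r/\|\bm r\|$, with $\bm v=\bm 0$ if $\bm r=\bm 0$. This is a subgradient of $\sqrt m$ times the distance to $\cC$. For real $x$ and $\theta=x\sigma_T/\sqrt{m\rho}$, we obtain $\{T/(m\rho)\}^{1/2}A(\theta)\stackrel d\to Z-x$. By \eqref{sandwich}, $\sqrt{m\rho}(\hat\Delta_{\rm LS}-\Delta)/\sigma_T\stackrel d\to\cN(0,1)$. The Lipschitz property then gives $\hat\sigma=\sigma_T+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:wil}(b)]
Let $V,V_1,V_2,\ldots$ be independent and uniform on $[-1,1]$, and let $3\pi/8<a<2$. Take
\[
Y_t(0)=\arcsin V_t+hZ_t,\qquad X_t=\arcsin V_t-aV_t,\qquad\cK=\{\lambda\bm X:0\le\lambda\le1\},
\]
with $T_2=\lfloor T/2\rfloor$. Conditions (C1)--(C5) hold given the $V_t$.

For increasing $g$, the law of $g(V)$ has $\Gamma=\sqrt3\,\E\{Vg(V)\}$. Also $\E(V\arcsin V)=\pi/8$. When $h=0$, the residuals at $\lambda=0$ and $\lambda=-1$ are the increasing functions $\arcsin V$ and $2\arcsin V-aV$. Their values of $\Gamma$ are $\sqrt3\pi/8$ and $\sqrt3(\pi/4-a/3)$, and the second is strictly smaller. This remains true for small $h>0$.

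By part (a), $\hat\Delta_W$ is consistent. By the law of large numbers, with probability tending to one, the sample loss at $\theta=\hat\Delta_W$ is smaller at $\lambda=-1$ than at $\lambda=0$. By convexity it is then strictly increasing on $[0,1]$, so the fitted weight is $\lambda=0$. On this event, $\hat\Delta_W$ is a two-sample Hodges--Lehmann estimator. Hence $\sqrt{m\rho}(\hat\Delta_W-\Delta)$ is asymptotically centered normal with variance $\{12(\int f_h^2)^2\}^{-1}$, where $f_h$ is the density of $Y_t(0)$ (Hodges and Lehmann, 1963).

Now $f_0(x)=\frac12\cos x$ on $[-\pi/2,\pi/2]$, so $\int f_h^2\le\int f_0^2=\pi/8$. The variance is therefore at least $16/(3\pi^2)$. On the other hand, the choice $\lambda=1$ shows that $\hat\sigma^2\le a^2/3+h^2+o_p(1)$. So the efficiency is at most $(a^2/3+h^2)\,3\pi^2/16$. This tends to $9\pi^4/1024$ as $h\to0$ and then $a\downarrow3\pi/8$.
\end{proof}

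\begin{proof}[Proof of Theorem \ref{th:zero}]
Take $\bm\epsilon=h\bm G$ with $0<h\le1$, and $T_2=T/2$. For the loss in question, write $\cR_j=\cR(\bm\mu+jh\bm G)$, $j=1,2$. In both examples, $\|\bm M\bm Y(0)\|^2/m$ converges in probability to some $\sigma^2\in(0,2]$, and hence so does $\hat\sigma^2$. We shall verify that, with probability tending to one, $\cR_1/T$ is bounded away from zero and
\begin{equation}\label{flat}
\cR_2/\cR_1\le1+\sqrt e\,h^2/2 .
\end{equation}

We first show that this suffices. Since $\bm s=\bm G/h$, convexity gives $\bm v^\top\bm s\le(\cR_2-\cR_1)/h^2$. By \eqref{dual}, $\|\bm v\|\ge\cR_1/\|\bm M\bm Y(0)\|$, which is at least of order $\sqrt T$. For $\theta=x\sigma/\sqrt{em\rho}$ with $x>0$, it follows that
\[
\frac{\theta\sqrt\rho\,\bm v^\top\bm s}{\|\bm v\|}\le\frac{x\sigma^2}2+o_p(1)\le x+o_p(1).
\]
Lemma \ref{lem:lecam} and \eqref{sandwich} give $\liminf\Pr\{\pm(\tilde\Delta-\Delta)\ge\theta\}\ge1-\Phi(x)$. As $x$ is arbitrary, the efficiency is at most $e$.

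(a) Let $n=\delta T$ be even, with $\delta\in(0,1)$ rational. Let $\cX$ be spanned by $\bm 1$ and the $\bm e_t$ with $t>n$. Put $\mu_t=(-1)^t$ for $t\le n$ and $\mu_t=0$ otherwise. Then $\sigma^2=1+h^2$. Let $c=\Phi^{-1}(1-\delta/2)$.

The vector $c\bm\mu$ lies in $\cX^\perp$. Its empirical law is that of $c\,{\rm sign}(Z)1\{|Z|>c\}$. This law precedes $\cN(0,1)$ in the order $\preceq$, because $g(u)+g(-u)$ is nondecreasing in $|u|$ for convex $g$. Hence $\cR_1\ge cn\{1+o_p(1)\}$.

Conversely, every feasible $\bm v$ vanishes for $t>n$ and satisfies
\[
\sum_t(|v_t|-c)_+^2\le T\,\E(|Z|-c)_+^2\le2n/c^2,
\]
since $\Pr(|Z|>c+x)\le\delta e^{-cx}$. Thus $\cR(\bm y)\le c\sum_{t\le n}|y_t|+c^{-1}(2n\sum_{t\le n}y_t^2)^{1/2}$, and
\[
\cR_2/\cR_1\le\E|1+2hZ|+\sqrt{10}/c^2+o_p(1).
\]
As $\E|1+2hZ|=1+o(h^2)$, we obtain \eqref{flat} by choosing first $h$ and then $\delta$ small.

(b) In $\mathbb R^8$, let $\nu_1$ be uniform on $\{\pm8^{-1/2}\}^8$, and let $\nu_2$ be uniform on the vectors $(\pm\bm e_j\pm\bm e_l)/\sqrt2$ with $j\ne l$. For rational $\delta\in(0,1)$, choose an $n\times8$ matrix $\bm\Theta$ whose rows have empirical law $(1-\delta)\nu_1+\delta\nu_2$. The rows are unit vectors, $\bm\Theta^\top\bm 1=\bm 0$ and $\bm\Theta^\top\bm\Theta=(n/8)\bm I$.

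Keep $n$ fixed and split the periods into blocks of length $n$. Let $\cX^\perp$ consist of the vectors that equal $\bm\Theta\bm a_i$ on block $i$, for some $\bm a_i\in\mathbb R^8$. Then $M_{tt}=8/n$ for all $t$. On each block put $\bm\mu=\sqrt{8/n}\,\bm\Theta\bm e_1$. The coordinates of $\bm M(\bm\mu+jh\bm G)$ on block $i$, in the orthonormal basis $\sqrt{8/n}\,\bm\Theta$, form a vector $\bm\zeta_i\sim\cN(\bm e_1,j^2h^2\bm I)$. These vectors are independent across blocks, and $\sigma^2=1/8+h^2$. By \eqref{dual}, up to a constant factor, $\cR_j$ is the maximum of $\sum_i\bm a_i^\top\bm\zeta_i$ subject to one constraint: the empirical law of all the entries of the $\bm\Theta\bm a_i$ precedes the uniform law on $[-1,1]$.

The choice $\bm a_i=\sqrt2(1-\delta)\bm e_1$ is feasible. Indeed, the rows from $\nu_1$ give entries $\pm(1-\delta)/2$, whose law precedes the uniform law on $|u|\le1-\delta$ by Jensen's inequality. The rows from $\nu_2$ give a symmetric law on $|u|\le1-\delta$, which precedes the uniform law on $1-\delta\le|u|\le1$. This choice yields $\sqrt2(1-\delta)+o_p(1)$ per block, on average.

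Conversely, feasibility forces all entries into $[-1,1]$. The rows from $\nu_2$ then give $|a_{ij}|+|a_{il}|\le\sqrt2$ for $j\ne l$. Hence $\bm a_i^\top\bm\zeta_i\le\sqrt2\max(|\zeta_{i1}|,\sum_{l\ge2}|\zeta_{il}|)$. By the law of large numbers,
\[
\frac{\cR_2}{\cR_1}\le\frac1{1-\delta}\,\E\max\Big(|1+2hZ_1|,\ 2h\sum_{l=2}^8|Z_l|\Big)+o_p(1).
\]
The expectation is $1+o(h^2)$, so \eqref{flat} again follows by choosing first $h$ and then $\delta$ small.

In both examples $\bm M\bm\mu=\bm\mu$ is bounded and the errors are normal, so (C1)--(C5) hold.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{th:main} applies with $\bm\epsilon=h\bm G$ and gives the coverage. For the perturbed data, $\hat{\bm r}+h\bm M\bm G$ is an attainable residual. Hence
\[
\hat D^2\le\hat\sigma^2+h^2\|\bm M\bm G\|^2/m+2h\,\hat{\bm r}^\top\bm G/m .
\]
Here $\|\bm M\bm G\|^2/m\stackrel p\to1$. Given $\bm d$, the last term is centered, with standard deviation $2h\hat\sigma/\sqrt m\le(\hat\sigma^2+h^2)/\sqrt m$.
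\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{J. Amer. Statist. Assoc.}, 105:493--505.
\item Athey, S., Bickel, P. J., Chen, A., Imbens, G. W., and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. \emph{J. R. Stat. Soc. B}, 85:1615--1638.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.}, 29:972--994.
\item Chernozhukov, V., W\"uthrich, K., and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{J. Amer. Statist. Assoc.}, 116:1849--1864.
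\item del Barrio, E., Cuesta-Albertos, J. A., Matr\'an, C., and Rodr\'iguez-Rodr\'iguez, J. M. (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. \emph{Ann. Statist.}, 27:1230--1239.
\item Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields}, 166:935--969.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA}, 110:14557--14562.
\item Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. \emph{Ann. Math. Statist.}, 39:2128--2130.
\item Ghosh, A., Deb, N., Karmakar, B., and Sen, B. (2026). Robustness and efficiency of Rosenbaum's rank-based estimator in randomized trials: a design-based perspective. arXiv:2111.15524, version of February 2026.
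\item H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5:361--374.
\item Hallin, M. and Tribel, O. (2000). The efficiency of some nonparametric rank-based competitors to correlogram methods. In \emph{Game Theory, Optimal Stopping, Probability and Statistics}, 249--262. IMS.
\item Handschin, E., Schweppe, F. C., Kohlas, J., and Fiechter, A. (1975). Bad data analysis for power system state estimation. \emph{IEEE Trans. Power App. Syst.}, 94:329--337.
\item Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.}, 27:324--335.
\item Hodges, J. L. and Lehmann, E. L. (1963). Estimates of location based on rank tests. \emph{Ann. Math. Statist.}, 34:598--611.
\item Hsiao, C., Ching, H. S., and Wan, S. K. (2012). A panel data approach for program evaluation. \emph{J. Appl. Econometrics}, 27:705--740.
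\item Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.}, 43:1449--1458.
\item Lei, L., Bickel, P. J., and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields}, 172:983--1079.
\item Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. \emph{Ann. Appl. Stat.}, 7:295--318.
\item Lv, J. and Li, J. (2026). Rank-based model average estimator for average treatment effects. arXiv:2610.15553.
\item Roberts, G. O. and Tweedie, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. \emph{Bernoulli}, 2:341--363.
\item Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. \emph{Statist. Sci.}, 17:286--327.
\item Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.
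\item Tu, J., Wu, S., Zhang, Y., and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303.
\item Wang, L., Peng, B., Bradic, J., Li, R., and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. \emph{J. Amer. Statist. Assoc.}, 115:1700--1714.
\end{list}}

\end{document}
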